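# A SHARP STABILITY THRESHOLD FOR DEFLATION BY RESTRICTION WITH INEXACT EIGENVECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deflation by restriction for the definite symmetric problem $Ax=\lambda Bx$ is analyzed, in exact arithmetic, when the locked eigenvectors are only approximate. For a fixed symmetric positive definite preconditioner $T$ with $\kappa(TB)<9$, the backward error is bounded by the root sum of squares of the stopping tolerances, with an optimal constant that does not depend on the number of vectors. For small tolerances, a relative bound holds when $A-\sigma B$ is positive definite and $\kappa(T(A-\sigma B))<9$. The number 9 is sharp. For every $\kappa>9$ and every Krylov dimension, there are pencils with $\kappa(B)=\kappa$ and open sets of starting vectors for which the unpreconditioned inverse-free Krylov subspace method amplifies the error in the first vector exponentially in the number of deflations, however long the later runs are continued. If the preconditioner may change from one eigenvalue to the next, the threshold for $\kappa(TB)$ drops to $3+2\sqrt2$.

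*2020 Mathematics Subject Classification.* 65F15.
*Key words and phrases.* Generalized eigenvalue problem, Krylov subspace, deflation, hard locking, backward stability.

## 1. Introduction

Let $A$ and $B$ be real symmetric $n\times n$ matrices with $B$ positive definite, and suppose that several of the smallest eigenvalues of

$$Ax=\lambda Bx \tag{1}$$

are wanted. The inverse-free preconditioned Krylov subspace method of Golub and Ye [3] finds one of them at a time. Liang and Ye [5] combined it with deflation by restriction. The vectors already found are locked as the columns of a matrix $V$, and the Krylov subspaces are generated by

$$PT(A-\rho B),\qquad P=I-VV^TB.$$

Here $\rho$ is the current Rayleigh quotient and $T$ is a preconditioner. The same projected direction $PTr$, with $r$ the residual, is used for hard locking in LOBPCG [4].

The convergence theory in [5] rests on the identity $(A-\rho B)P=P^T(A-\rho B)$, which needs the locked vectors to span an exact invariant subspace. In a computation they do not. The gradient of the restricted Rayleigh quotient is then proportional to $P^Tr$, and $PTr$ can be orthogonal to it. The iteration may therefore stall at a vector that does not solve even the restricted problem. When this vector is locked, its error passes to the next run. We ask whether the errors transmitted in this way remain bounded.

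The closest earlier results are as follows.

- For the standard problem, Stathopoulos [9] showed that inexact locking can prevent termination, because part of the residual lies in the span of the locked vectors. He proposed a test on the projected residual and a final Rayleigh–Ritz step.
- Knyazev, Argentati, Lashuk and Ovtchinnikov [4, Section 2.3] note that hard locking may reduce the attainable accuracy and has received little theoretical study. They refer to D'yakonov and Knyazev [2] for an analysis of approximate deflation. We know [2] only through this citation.
- For deflation by low rank modification with suitable shifts, Lin, Lu and Bai [7] proved a backward error bound of order $\sqrt\ell$ times the tolerance for $\ell$ vectors. Liao et al. [6] obtained forward error bounds for Hotelling's deflation that grow exponentially with $\ell$. Both assume that each deflated problem is solved to a prescribed accuracy, which is what can fail here.
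- The convergence analysis of implicit deflation in [1], like that in [5], assumes exact deflated vectors.

In this paper, we show that the answer is governed by a sharp threshold. Let $T$ be symmetric positive definite and let the eigenvalues of $TB$ lie in $[\alpha,\beta]$. Suppose that the $j$th run stops when $r^TPTr\le\tau_j^2$, a test that is always met eventually if $\tau_j>0$. If $\beta<9\alpha$, the computed pairs are exact eigenpairs of a pencil $(A-\Delta,B)$ with $\Delta$ symmetric and

$$\|B^{-1/2}\Delta B^{-1/2}\|_F\le \frac{4}{\sqrt{9\alpha-\beta}}\Big(\sum_j\tau_j^2\Big)^{1/2}. \tag{2}$$

The constant is optimal, and no bound of this form holds for all pencils with $\beta/\alpha=9$. Above 9, we construct pencils with simple eigenvalues and open sets of starting vectors for which the error grows exponentially. In these examples, neither further iteration nor a final Rayleigh–Ritz step removes it. We are not aware of an earlier bound like (2) for this projection, or of an earlier example of such growth.

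Section 2 formulates the algorithm and its stopping test. Section 3 proves (2) and a version for preconditioners that approximate $(A-\sigma B)^{-1}$. Section 4 proves the instability result. Two exact examples are given in Section 5, and Section 6 contains concluding remarks.

Throughout, $\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_M=(x^TMx)^{1/2}$. For a matrix with positive eigenvalues, $\kappa(\cdot)$ is the ratio of the largest to the smallest. Arithmetic is exact.

## 2. Inverse-free Krylov Subspace Method with Inexact Deflation

For $x\ne0$, write

$$\rho(x)=\frac{x^TAx}{x^TBx},\qquad H(x)=A-\rho(x)B,\qquad r(x)=H(x)x,$$

and let $\mathcal K_m(M,x)=\operatorname{span}\{x,Mx,\dots,M^mx\}$. Preconditioning in [3, 5] is a congruence transformation by a factor $C^{-1}$. In the original variables it amounts to using $T=C^{-T}C^{-1}$ in the following algorithm. The unpreconditioned method has $T=I$.

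> **Algorithm 2.1** Deflation by restriction with computed vectors
>
> 1. **Input:** $m\ge1$, a symmetric positive definite $T$, and starting vectors $y_1,\dots,y_\ell$.
> 2. **for** $j=1,\dots,\ell$ **do**
> 3. &emsp; Set $V_{j-1}=[v_1,\dots,v_{j-1}]$, $P_j=I-V_{j-1}V_{j-1}^TB$ and $x_0=P_jy_j/\|P_jy_j\|_B$.
> 4. &emsp; For $k=0,1,\dots$, let $x_{k+1}$ minimize $\rho$ over $\mathcal K_m(P_jTH(x_k),x_k)$, with $\|x_{k+1}\|_B=1$.
> 5. &emsp; Lock one of the iterates as $v_j$.
> 6. **end for**

We call one pass through the loop a *run*. To describe runs continued indefinitely, we also allow $v_j$ to be an accumulation point of the iterates. The vectors $v_j$ are $B$-orthonormal. Put

$$\mu_j=\rho(v_j),\qquad r_j=r(v_j),\qquad \eta_j=r_j^TP_jTr_j. \tag{3}$$

If $v_1,\dots,v_{j-1}$ are exact eigenvectors, then $\eta_j=\|r_j\|_T^2$. In general it is the quantity in (3), rather than the residual, that the iteration drives to zero.

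**Lemma 2.1.** *In every run, $r(x_k)^TP_jTr(x_k)\to0$. In particular, $\eta_j=0$ if $v_j$ is an accumulation point.*

*Proof.* Let $r=r(x_k)$, $\rho=\rho(x_k)$ and $w=P_jTr$, and suppose $r^Tw\neq0$. Since $r^Tx_k=0$, we can $B$-orthogonalize $w$ against $x_k$ to get a $B$-unit vector $\hat w$ with $|r^T\hat w|\ge|r^Tw|/\|w\|_B$. The Ritz values $\theta_1\le\theta_2$ on $\operatorname{span}\{x_k,\hat w\}$ satisfy

$$(\rho-\theta_1)(\theta_2-\rho)=(r^T\hat w)^2,\qquad \rho(x_{k+1})\le\theta_1 .$$

With $\lambda_1$ and $\lambda_n$ the extreme eigenvalues of (1), it follows that

$$(r^Tw)^2\le\|w\|_B^2\,(\lambda_n-\lambda_1)\,\big(\rho(x_k)-\rho(x_{k+1})\big).$$

The vectors $w$ are bounded and $\rho(x_k)$ is decreasing and bounded below, so the right side tends to zero. □

Next we change coordinates. Let $v_1,\dots,v_\ell$ be any $B$-orthonormal vectors, and complete them to a square matrix $V$ with $V^TBV=I$. Let $L$ be the $n\times n$ matrix whose first $\ell$ columns $h_1,\dots,h_\ell$ are those of the strictly lower triangular part of $V^TAV$, and whose other columns vanish. Define

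$$E=L+L^T,\qquad G=V^{-1}TV^{-T},\qquad \Delta=BVEV^TB. \tag{4}$$

**Lemma 2.2.** *The matrix $G$ is symmetric positive definite and similar to $TB$. For $1\le j\le\ell$,*

$$(A-\Delta)v_j=\mu_jBv_j,\qquad \eta_j=h_j^TGEe_j,$$

*and $\|B^{-1/2}\Delta B^{-1/2}\|_F=\|E\|_F=\sqrt2\,\|L\|_F$. In the variable $V^{-1}x$, Algorithm 2.1 becomes the same algorithm for $(V^TAV,I)$ with preconditioner $G$, and the $B^{-1}$-norm of a residual becomes its 2-norm.*

*Proof.* We have $V^{-1}=V^TB$, so $VGV^{-1}=TB$ and $V^T\Delta V=E$. Also $V^Tr_j=V^TAVe_j-\mu_je_j=Ee_j$, which gives the first identity.

The matrix $\Pi_j=V^{-1}P_jV$ is the coordinate projector onto the indices $\ge j$, and $\Pi_jEe_j=h_j$. Hence $\eta_j=(Ee_j)^T\Pi_jGEe_j=h_j^TGEe_j$.

The remaining assertions follow from the orthogonality of $B^{1/2}V$ and from $V^{-1}P_jTH(x)V=\Pi_jG\,(V^TAV-\rho(x)I)$. □

Thus $\|E\|_F$ is a backward error for the computed pairs. The lemma also gives $|\eta_j|\le\|G\|\,\|r_j\|_{B^{-1}}^2$, so a vector accepted by the usual residual test has small $\eta_j$ as well.

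## 3. Analysis of Backward Stability

A single $\eta_j$ does not control the corresponding residual. As in [7], we sum over all runs and use the symmetry of $A$. By Lemma 2.2,

$$\sum_{j=1}^\ell\eta_j=\operatorname{tr}\big(L^TG(L+L^T)\big). \tag{5}$$

The threshold comes from the following inequality.

**Lemma 3.1.** *Let $G$ be symmetric with eigenvalues in $[\alpha,\beta]$, and let $L$ be a real square matrix with $\operatorname{tr}(L^2)=0$. Then*

$$\operatorname{tr}\big(L^TG(L+L^T)\big)\ge\frac{9\alpha-\beta}{8}\,\|L\|_F^2 .$$

*Proof.* Write $G=b_0I+b_1\hat G$, where $b_0=(9\alpha-\beta)/8$, $b_1=(\beta-\alpha)/8$, and $\hat G$ is symmetric with eigenvalues $\nu_i\in[1,9]$. Since $\operatorname{tr}(L^T(L+L^T))=\|L\|_F^2$, it suffices to prove that $\operatorname{tr}(L^T\hat G(L+L^T))\ge0$.

All the traces are unchanged by an orthogonal similarity, so we may take $\hat G$ diagonal. Subtracting $2\operatorname{tr}(L^2)=0$ gives

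$$\operatorname{tr}\big(L^T\hat G(L+L^T)\big)=\frac12\sum_{i,k}\Big[\nu_iL_{ik}^2+\nu_kL_{ki}^2+(\nu_i+\nu_k-4)L_{ik}L_{ki}\Big].$$

Each bracket is nonnegative if $|\nu_i+\nu_k-4|\le2\sqrt{\nu_i\nu_k}$, that is, if

$$|\sqrt{\nu_i}-\sqrt{\nu_k}|\le2\le\sqrt{\nu_i}+\sqrt{\nu_k}.$$

This holds because $\sqrt{\nu_i}$ and $\sqrt{\nu_k}$ lie in $[1,3]$. □

**Theorem 3.2.** *Let the eigenvalues of $TB$ lie in $[\alpha,\beta]$, with $0<\alpha\le\beta<9\alpha$. For any $B$-orthonormal $v_1,\dots,v_\ell$, the pairs $(\mu_j,v_j)$ are eigenpairs of $(A-\Delta,B)$, and*

$$\|B^{-1/2}\Delta B^{-1/2}\|_F^2\le\frac{16}{9\alpha-\beta}\sum_{j=1}^\ell\eta_j . \tag{6}$$

*In particular, (2) holds if $\eta_j\le\tau_j^2$ for every $j$.*

*Proof.* The matrix $L$ in (4) is strictly lower triangular, so $\operatorname{tr}(L^2)=0$. Combine (5) with Lemmas 2.2 and 3.1. □

The bound involves neither the spectral gaps nor $\|A\|$. As an illustration, let $B$ be a mass matrix for linear triangular elements and $T=\operatorname{diag}(B)^{-1}$. Then $[\alpha,\beta]=[1/2,2]$ is admissible on any mesh [10].

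Effective preconditioners usually approximate $(A-\sigma B)^{-1}$ rather than $B^{-1}$. The same threshold applies to them.

**Theorem 3.3.** *Let $K=A-\sigma B$ be positive definite, and let the eigenvalues of $TK$ lie in $[\alpha,\beta]$, with $\alpha>0$ and $\kappa=\beta/\alpha<9$. For $B$-orthonormal $v_1,\dots,v_\ell$, define $\tau\ge0$ by*

$$\tau^2=\sum_{j=1}^\ell\frac{\max\{\eta_j,0\}}{\alpha(\mu_j-\sigma)} .$$

*If $\tau\le(9-\kappa)^{3/2}/2000$, then $K-\Delta$ is positive definite and*

$$\|(K-\Delta)^{-1/2}\Delta(K-\Delta)^{-1/2}\|_F\le\frac{6\,\tau}{\sqrt{9-\kappa}} .$$

*Proof.* Scale $T$ so that $\alpha=1$. Put $\varsigma=9-\kappa$ and $\theta_*=6\tau/\sqrt\varsigma$. Since $\varsigma\le8$, we have $\theta_*\le0.003\,\varsigma\le0.024$ and $\tau\le\theta_*/2$. With $\hat K=V^TKV$, the hypothesis on $T$ reads

$$\hat K^{-1}\le G\le\kappa\hat K^{-1}.$$

Let $L_j$ be $L$ with the columns after the $j$th set to zero, and put $E_j=L_j+L_j^T$ and $K_j=\hat K-E_j$. The matrix $K_j$ is block diagonal. Its blocks are the scalars $k_i=\mu_i-\sigma$ for $i\le j$ and a trailing principal submatrix of $\hat K$. Hence it is positive definite. Define

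$$\tilde E_j=K_j^{-1/2}E_jK_j^{-1/2},\qquad \theta_j=\|\tilde E_j\|,$$

so that $(1-\theta_j)K_j\le\hat K\le(1+\theta_j)K_j$. We prove by induction that $\|\tilde E_j\|_F\le\theta_*$. The case $j=0$ is trivial, and the case $j=\ell$ is the theorem.

Assume the claim for $j-1$. We first obtain a rough bound on $\theta_j$. Write $Ee_j=f_j+h_j$, where $f_j=E_{j-1}e_j$. Then $\|f_j\|_{K_{j-1}^{-1}}\le\theta_*\sqrt{k_j}$, and so

$$\|f_j\|_G\le\Big(\frac{\kappa}{1-\theta_*}\Big)^{1/2}\theta_*\sqrt{k_j}\le3.1\,\theta_*\sqrt{k_j}.$$

The identity $\eta_j=h_j^TG(h_j+f_j)$ gives $\|h_j\|_G^2\le\tau^2k_j+\|h_j\|_G\|f_j\|_G$. Therefore

$$\|h_j\|_G\le\tau\sqrt{k_j}+\|f_j\|_G\le3.6\,\theta_*\sqrt{k_j}.$$

The vector $h_j$ is supported in the trailing block of $K_j$. The inverse of a principal submatrix of $\hat K$ is bounded above by the corresponding submatrix of $\hat K^{-1}$, so $\|h_j\|_{K_j^{-1}}\le\|h_j\|_{\hat K^{-1}}\le\|h_j\|_G$. Since $K_{j-1}-K_j=h_je_j^T+e_jh_j^T$, we get

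$$\|K_j^{-1/2}(K_{j-1}-K_j)K_j^{-1/2}\|=\|h_j\|_{K_j^{-1}}/\sqrt{k_j}\le3.6\,\theta_* .$$

Consequently,

$$\theta_j\le(1+\theta_*)(1+3.6\,\theta_*)-1\le5\theta_*\le\varsigma/54 .$$

We now improve this bound with Lemma 3.1. The matrix $\tilde L=K_j^{-1/2}L_jK_j^{-1/2}$ is strictly lower triangular. The eigenvalues of $\tilde G=K_j^{1/2}GK_j^{1/2}$ lie in $[1/(1+\theta_j),\,\kappa/(1-\theta_j)]$, and

$$\frac9{1+\theta_j}-\frac\kappa{1-\theta_j}\ge\varsigma-27\theta_j\ge\frac\varsigma2 .$$

Thus

$$\tau^2\ge\sum_{i\le j}\frac{\eta_i}{k_i}=\operatorname{tr}(\tilde L^T\tilde G\tilde E_j)\ge\frac{\varsigma}{32}\|\tilde E_j\|_F^2 ,$$

which gives $\|\tilde E_j\|_F\le\theta_*$. □

**Remark 1.** The condition on $T$ in Theorem 3.3 says that $\|I-\omega TK\|_K<4/5$ for some scalar $\omega$. Theorems 3.2 and 3.3 concern only the output vectors. Lemma 2.1 uses only that each search space lies in the range of $P_j$ and contains $x_k$ and $P_jTr(x_k)$. All three results therefore apply also to single-vector LOBPCG with the hard locking of [4].

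In Example 2 of [5], a new preconditioner is built for each eigenvalue. The next result covers that situation.

**Proposition 3.4.** *Suppose that $\eta_j$ is formed with a symmetric positive definite $T_j$, and that every $T_jB$ has its eigenvalues in $[\alpha,\beta]$, with $\alpha>0$. Let $\kappa=\beta/\alpha$.*

1. *We have $\sum_j\eta_j\ge\frac{\sqrt2-1}{4}\big((3+2\sqrt2)\alpha-\beta\big)\|E\|_F^2$.*
2. *If $\eta_j\le0$ for all $j\ge2$, then $\|E\|_F\le\sqrt2\,\big(\frac{\kappa+1}{2\sqrt\kappa}\big)^{\ell-1}\|r_1\|_{B^{-1}}$.*
3. *We have $\sum_j\|P_j^Tr_j\|_{T_j}^2\ge\frac\alpha2\|E\|_F^2$.*

*Proof.* Let $G_j=V^{-1}T_jV^{-T}$. Since $\|G_j-\frac{\alpha+\beta}2I\|\le\frac{\beta-\alpha}2$,

$$\eta_j\ge\tfrac{\alpha+\beta}2\|h_j\|^2-\tfrac{\beta-\alpha}2\|h_j\|\,\|Ee_j\|. \tag{7}$$

Summing, and using $\sum_j\|h_j\|\|Ee_j\|\le\|L\|_F\|E\|_F$, proves part 1.

For part 2, write $Ee_j=f_j+h_j$. Then $f_j\perp h_j$ and $\|f_j\|^2\le\sum_{i<j}\|h_i\|^2$. If $\eta_j\le0$, then (7) gives $\|h_j\|\le\gamma\|f_j\|$ with $\gamma=(\kappa-1)/(2\sqrt\kappa)$. Each step therefore multiplies $\sum_i\|h_i\|^2$ by at most $1+\gamma^2=(\kappa+1)^2/(4\kappa)$, starting from $\|h_1\|^2=\|r_1\|_{B^{-1}}^2$.

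Part 3 follows from $\|P_j^Tr_j\|_{T_j}^2=h_j^TG_jh_j$. □

**Remark 2.** Part 3 gives a remedy for every $\kappa$. Replace $P_jT$ in Algorithm 2.1 by $P_jTP_j^T$, so that one projects on both sides as in the Jacobi–Davidson method [8]. With exact locked vectors the iterates do not change. With inexact ones, the proof of Lemma 2.1 shows that $P_j^Tr(x_k)\to0$, and part 3 bounds the backward error.

## 4. Analysis of Error Growth

We now show that the iteration can be caught at vectors with exponentially growing residuals. Let $[W,x]$ have $B$-orthonormal columns. We call $(W,x)$ a *trap* if for every $\varepsilon>0$ there is an $\varepsilon'>0$ with the following property. If the locked vectors are within $\varepsilon'$ of the columns of $W$ and the starting vector is within $\varepsilon'$ of $x$, then every iterate of the run is within $\varepsilon$ of $\pm x$.

With $P=I-WW^TB$, define

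$$z_k=(PTH(x))^kx,\qquad \phi_k=r(x)^Tz_k,$$

and the symmetric $m\times m$ matrices

$$M=\big[z_k^TH(x)z_l\big]_{k,l=1}^m,\qquad J=\big[\phi_{k+l}\big]_{k,l=1}^m .$$

**Lemma 4.1.** *The pair $(W,x)$ is a trap in each of the following cases.*

1. *The vectors $\pm x$ are the only $B$-unit minimizers of $\rho$ on the range of $P$.*
2. *We have $\phi_1=\dots=\phi_m=0$, and both $M+J$ and $M-J$ are positive definite.*

*Proof.* Suppose that the assertion fails in case 1. Then there are runs whose data tend to $(W,x)$, each having an iterate at distance at least $\varepsilon$ from $\pm x$. Since $\rho$ does not increase during a run, an accumulation point of these iterates is another minimizer. This is a contradiction.

In case 2, $M$ is positive definite. Regard $Z=[z_1,\dots,z_m]$, $\phi=(\phi_1,\dots,\phi_m)^T$ and $M$ as smooth functions of the locked vectors $W'$ and the current iterate $y$. At $(W,x)$,

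$$[x,Z]^TH(x)[x,Z]=\operatorname{diag}(0,M).$$

It follows that $[x,Z]$ has full rank and that $x$ is the Ritz vector of a simple smallest Ritz value.

Hence, for $(W',y)$ near $(W,x)$, the next iterate $y^+$ is a multiple of $y+Zc$, where $c\to0$ as $(W',y)\to(W,x)$. The Rayleigh–Ritz equations, with $\nu=\rho(y^+)-\rho(y)$, are

$$\phi^Tc=\nu\,y^TB(y+Zc),\qquad \phi+Mc=\nu\,Z^TB(y+Zc).$$

The first gives $\nu=O(\|\phi\|\|c\|)$, and the second then gives $c=-M^{-1}\phi+O(\|\phi\|^2)$. With the appropriate sign of $y^+$,

$$\|y^+-y\|\le C\|\phi(y)\|. \tag{8}$$

At $(W,x)$, the derivative of $\rho$ in the direction $z_l$ is $2\phi_l=0$ for $l\le m$. The derivative of $\phi_k(y)=y^TH(y)(PTH(y))^ky$ in this direction is therefore

$$z_l^TH(x)z_k+r(x)^Tz_{k+l}=M_{kl}+J_{kl}.$$

Since $\phi$ is homogeneous of degree two in $y$, Taylor's formula yields

$$\phi(y^+)=\big(I-(M+J)M^{-1}+o(1)\big)\phi(y)=\big(-JM^{-1}+o(1)\big)\phi(y).$$

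Here $M$ and $J$ are evaluated at $(W,x)$, and $o(1)$ refers to $(W',y)\to(W,x)$.

By hypothesis, $\|M^{-1/2}JM^{-1/2}\|<1$. So $\|\phi\|_{M^{-1}}$ contracts by a fixed factor less than one at every step taken in some neighborhood of $(W,x)$. By (8), the total distance traveled in that neighborhood is $O(\|\phi(x_0)\|)$. This tends to zero as the data tend to $(W,x)$, so the iterates never leave the neighborhood and stay arbitrarily close to $x$. □

**Theorem 4.2.** *Let $m\ge1$, $\kappa>1$ and $0<g<(\sqrt\kappa-1)/2$. There are $\delta,\bar\epsilon>0$, depending only on $m$, $\kappa$ and $g$, with the following property.*

*Let $N\ge1$, $\ell=N(m+2)+1$ and $0<\epsilon\le\bar\epsilon\min\{1,g^{-N}\}$. Then there is a pencil $(A,B)$ of order $\ell+2$ with $\lambda_{\min}(B)=1$ and $\kappa(B)=\kappa$, whose eigenvalues lie in $[-1,N+2]$ and are at least $\delta/2$ apart. For this pencil and $T=I$, there is a nonempty open set of starting vectors $(y_1,\dots,y_\ell)$ on which the following holds.*

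*The vector $v_1=y_1/\|y_1\|_B$ satisfies $\|r_1\|_{B^{-1}}\le2\epsilon$. If it is locked, then, whichever iterates or accumulation points are locked in the later runs,*

$$\|r_j\|_{B^{-1}}\ge\tfrac12\epsilon g^t\qquad\text{for } j=(t-1)(m+2)+2,\quad 1\le t\le N, \tag{9}$$

*and*

$$\|B^{-1/2}(AV_\ell-BV_\ell\Theta)\|\ge\tfrac12\epsilon g^N\qquad\text{for every }\Theta\in\mathbb R^{\ell\times\ell}. \tag{10}$$

*Proof.* We construct a standard problem $(\Lambda+E,I)$ and a preconditioner $G$ whose extreme eigenvalues are $1$ and $\kappa$. This suffices by Lemma 2.2, applied with $B=G$, $A=G^{1/2}(\Lambda+E)G^{1/2}$, $T=I$ and $V=G^{-1/2}$.

*Step 1: the matrices.* Name the coordinate vectors, in order, and group them into levels:

- level $0$ consists of $c_0$;
- level $t$, for $1\le t\le N$, consists of $u_t^+,u_t^-,d_{t,1},\dots,d_{t,m}$;
- level $N+1$ consists of $u_{N+1}^+,u_{N+1}^-$.

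For $t\ge1$, put $c_t=(u_t^++u_t^-)/\sqrt2$ and $a_t=(u_t^+-u_t^-)/\sqrt2$.

Let $q=\sqrt\kappa$, and fix numbers $1/q=\omega_1<\dots<\omega_m<1$. Let $\Lambda$ be diagonal, with entries

$$0\ \text{ at } c_0,\qquad t\ \text{ at } u_t^+,\qquad t+\delta\ \text{ at } u_t^-,\qquad t+\omega_i\ \text{ at } d_{t,i}.$$

For small $\delta$, these entries increase in steps of at least $\delta$.

Since $2g<q-1$, we can choose $w\in\mathbb R^m$ with positive entries such that

$$\|w\|^2=q(q-1)^2,\qquad w_1^2>4qg^2 .$$

Let $G$ fix every $a_t$, as well as $c_N$ and $c_{N+1}$. For $1\le t\le N$, let it act on the span of $c_{t-1},d_{t,1},\dots,d_{t,m}$ by

$$\begin{pmatrix}\kappa+1-q&w^T\\ w&qI\end{pmatrix}.$$

On the plane spanned by the first coordinate and $(0,w)$, this matrix has trace $\kappa+1$ and determinant $\kappa$. Its other eigenvalues equal $q$. Thus the extreme eigenvalues of $G$ are $1$ and $\kappa$.

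Put $\epsilon_t=\epsilon g^t$, so that $\epsilon_t\le\bar\epsilon$ for $0\le t\le N$. For parameter vectors $\xi_t^\pm\in\mathbb R^m$, let $E=S+S^T$, where

$$S=\sum_{t=0}^N\epsilon_t\,a_{t+1}c_t^T+\sum_{t=1}^N\frac{\epsilon_{t-1}}{\sqrt2}\sum_{i=1}^m d_{t,i}\big(\xi_{t,i}^+u_t^+-\xi_{t,i}^-u_t^-\big)^T. \tag{11}$$

The matrix $E$ has zero diagonal. Both $E$ and $G$ are block tridiagonal with respect to the levels. If the parameters lie in a fixed bounded set, then $\|E\|\le C\bar\epsilon$ with $C$ independent of $N$.

We will choose the parameters so that each of the coordinate vectors $e_2,\dots,e_\ell$ is a trap when all its predecessors are locked.

*Step 2: the quantities of Lemma 4.1 at $u_t^\pm$.* Fix $1\le t\le N$ and a sign, and write $x=u_t^\pm$ and $\xi=\xi_t^\pm$. By (11), the residual is $r(x)=Ex=\zeta\hat r$, where $\zeta=\pm\epsilon_{t-1}/\sqrt2$ and

$$\hat r=c_{t-1}\pm g\,a_{t+1}+\sum_i\xi_id_{t,i}.$$

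The projector $P$ annihilates the coordinates that precede $x$. With $H=H(x)$, we have $z_k=\zeta\hat z_k$, where $\hat z_k=(PGH)^{k-1}PG\hat r$.

Let $D$ be the matrix $\Lambda-tI$ formed with $\delta=0$, and first replace $H$ by $D$. Put $s_i=q\omega_i$, so that the $s_i$ are distinct and $s_1=1$. Then

$$(PGD)^{k-1}PG\hat r=\pm g\,a_{t+1}+\sum_i(q\xi_i+w_i)\,s_i^{k-1}d_{t,i}.$$

Under this replacement, $\hat r^T\hat z_k$ and $\hat z_k^TH\hat z_l$ become

$$F_k(\xi)=g^2+\sum_i\xi_i(q\xi_i+w_i)s_i^{k-1},\qquad M^0_{kl}(\xi)=g^2+\sum_i\omega_i(q\xi_i+w_i)^2s_i^{k+l-2}. \tag{12}$$

We have $\|H-D\|\le\delta+C\bar\epsilon$. By the block tridiagonal structure, all vectors that occur for $k\le2m$ are supported in levels $t-1,\dots,t+4m$. On these levels $D$ is bounded by $4m+1$. Therefore

$$\begin{aligned}\zeta^{-2}\phi_k&=F_k(\xi)+O(\delta+\bar\epsilon),&&k\le2m,\\ \zeta^{-2}M&=M^0(\xi)+O(\delta+\bar\epsilon).\end{aligned} \tag{13}$$

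These estimates are uniform in $t$, in $N$, and in the parameters over a fixed bounded set.

*Step 3: choice of the parameters.* Because $w_1^2>4qg^2$, the polynomial $qs^2+w_1s+g^2$ has a simple real root $s_*$. Let $\xi^0=(s_*,0,\dots,0)$. Since $s_1=1$, formula (12) gives $F_k(\xi^0)=0$ for every $k$.

The Jacobian of $F=(F_1,\dots,F_m)$ at $\xi^0$ has entries $(2q\xi_i^0+w_i)s_i^{k-1}$. It is a Vandermonde matrix times a nonsingular diagonal matrix, so it is invertible. Moreover, every $q\xi_i^0+w_i$ is nonzero, so $M^0(\xi^0)$ is positive definite.

We can therefore choose a closed ball $\Omega$ about $\xi^0$ with two properties:

- $F$ maps $\Omega$ homeomorphically onto a neighborhood of $0$;
- the matrices $M^0(\xi)\pm[F_{k+l}(\xi)]_{k,l=1}^m$ are uniformly positive definite on $\Omega$.

Let all $2N$ parameter vectors range over $\Omega$. Let $\psi_t^\pm\in\mathbb R^m$ be the vector of error terms in the first line of (13) for $k\le m$. It is a continuous function of all the parameters.

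Fix $\delta$ small, and then $\bar\epsilon$ so small that $\|E\|\le\delta/4$ as well. Then $-\psi_t^\pm\in F(\Omega)$, and

$$(\xi_t^\pm)\mapsto\big(F^{-1}(-\psi_t^\pm)\big)$$

is a continuous map of $\Omega^{2N}$ into itself. By Brouwer's theorem it has a fixed point.

For these parameters, $\phi_1=\dots=\phi_m=0$ at every $u_t^\pm$ with $t\le N$. By (13), the matrices $M\pm J$ are positive definite there. Lemma 4.1(2) shows that each of these vectors is a trap. The assertions about the eigenvalues follow from $\|E\|\le\delta/4$ and Weyl's inequality.

*Step 4: the vectors $d_{t,i}$.* By (11), $Ed_{t,i}$ lies in the span of $u_t^+$ and $u_t^-$, which are already locked. So $d_{t,i}$ is an eigenvector of the restricted problem, with eigenvalue $t+\omega_i$. The other eigenvalues of that problem are at least $t+\omega_i+3\delta/4$. Lemma 4.1(1) shows that $d_{t,i}$ is a trap.

*Step 5: the open set.* Suppose first that $v_j=e_j$ for all $j\le\ell$. Then $\|r_1\|=\epsilon$, and the residual at $u_t^+$ has norm at least $\epsilon_t/\sqrt2$. Also,

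$$\min_\Theta\|(\Lambda+E)V_\ell-V_\ell\Theta\|=\|(I-V_\ell V_\ell^T)(\Lambda+E)V_\ell\|=\|\epsilon_Na_{N+1}c_N^T\|=\epsilon_N .$$

By continuity, there is an $\varepsilon_\ell>0$ such that $\|r_1\|\le2\epsilon$, (9) and (10) all hold whenever each $v_j$ is within $\varepsilon_\ell$ of $\pm e_j$.

For $j=\ell,\dots,2$, use the trap property of $e_j$ with $\varepsilon=\varepsilon_j$ to choose a corresponding $\varepsilon_{j-1}\le\varepsilon_j$. The signs of the locked vectors do not affect the projectors. If every $y_j$ is close enough to $e_j$, induction on $j$ shows that $v_j$ is within $\varepsilon_j$ of $\pm e_j$. This describes a nonempty open set of starting vectors. □

**Corollary 4.3.** *Fix $m\ge1$, and consider Algorithm 2.1 with $T=I$.*

1. *For $\kappa>9$, take $1<g<(\sqrt\kappa-1)/2$. In the examples of Theorem 4.2, a first residual of norm at most $2\bar\epsilon g^{-N}$ leads to a residual of norm at least $\bar\epsilon/2$ within $N(m+2)+1$ vectors.*
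2. *For $\kappa\ge9$, there is no constant $C$ such that $\|E\|_F^2\le C\sum_j\eta_j$ for all outputs on all pencils with $\lambda_{\min}(B)=1$ and $\kappa(B)=\kappa$.*
3. *For $\kappa'>9$, the relative backward error in Theorem 3.3 is not bounded by a constant times $\tau$ over all pencils with $\kappa(TK)\le\kappa'$, even for arbitrarily small $\tau$.*

*Proof.* Part 1 is (9) with $\epsilon=\bar\epsilon g^{-N}$.

For the other parts, lock accumulation points in all runs after the first. By Lemma 2.1, $\sum_j\eta_j=\eta_1\le4\kappa\epsilon^2$. On the other hand,

$$\|E\|_F^2\ge\sum_j\|r_j\|_{B^{-1}}^2\ge\frac{\epsilon^2}4\sum_{t=1}^Ng^{2t}.$$

If $\kappa\ge9$, every $g<1$ is admissible. The last sum is unbounded as $g\to1$ and $N\to\infty$, which proves part 2.

For part 3, take $9<\kappa<\kappa'$, an admissible $g>1$, and $K=A+sB$. For large $s$ we have $\kappa(K)\le\kappa'$ and $\tau\le C\epsilon/s$, with $C$ independent of $N$. The relative backward error is at least $\|E\|_F/(s+N+2)\ge\epsilon g^N/(4s)$. □

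**Remark 3.** By Proposition 3.4(2), the growth at accumulation points is never worse than exponential in $\ell$. Inequality (10) distinguishes the present failure from the locking problem in [9]. Here the span of the computed vectors is itself inaccurate, so a Rayleigh–Ritz step on that span cannot restore the accuracy.

## 5. Examples

The following two examples are exact. They show that the constant in Theorem 3.2 and the threshold in Proposition 3.4(1) are optimal. In both, $B=I$ and $v_j=e_j$.

**Example 1.** Take the matrices from Step 1 of the proof of Theorem 4.2, with $m=1$, $\kappa=9$, $g=1$, $w_1=2\sqrt3$ and $\xi_t^\pm=-1/\sqrt3$. Let $A=\Lambda+E$.

At $u_t^\pm$, the identity $h_j^TGEe_j=\zeta^2F_1(\xi)$ is exact, and $F_1(\xi)=(1+\sqrt3\,\xi)^2=0$. At $d_{t,1}$ we have $h_j=0$. So $h_j^TGEe_j=0$ for every $j\ge2$.

Given $0<\alpha\le\beta<9\alpha$, let $T=b_0I+b_1G$, with $b_0$ and $b_1$ as in Lemma 3.1. Its extreme eigenvalues are $\alpha$ and $\beta$. Then

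$$\sum_j\eta_j=b_0\|L\|_F^2+b_1\epsilon^2,\qquad \|L\|_F^2=\Big(1+\frac{4N}3\Big)\epsilon^2 .$$

As $N\to\infty$, the ratio $\|E\|_F^2/\sum_j\eta_j$ tends to $2/b_0=16/(9\alpha-\beta)$. The constant in (6) therefore cannot be reduced.

**Example 2.** Let $\kappa>1$, $\gamma=(\kappa-1)/(2\sqrt\kappa)$ and $p=2\kappa/(\kappa+1)$. Let $A$ be symmetric tridiagonal of order $\ell+1$, with $A_{jj}=j$ and $A_{j+1,j}=\epsilon\gamma^{j-1}$.

Put $T_1=I$. For $j\ge2$, let $T_j$ be the identity except in the coordinates $j-1$ and $j+1$, where it equals

$$\begin{pmatrix}\kappa+1-p&-\gamma p\\-\gamma p&p\end{pmatrix}.$$

This block has eigenvalues $1$ and $\kappa$. For $j\ge2$,

$$r_j=\epsilon\gamma^{j-2}(e_{j-1}+\gamma e_{j+1}),\qquad P_jT_jr_j=0 .$$

Thus $v_j$ is a fixed point of its run for every $m$. We have $\sum_j\eta_j=\epsilon^2$, while

$$\|E\|_F^2=2\epsilon^2\sum_{j=1}^\ell\gamma^{2j-2}.$$

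This is unbounded in $\ell$ exactly when $\gamma\ge1$, that is, when $\kappa\ge3+2\sqrt2$. For $3+2\sqrt2<\kappa<9$, any one of the $T_j$ used throughout is stable by Theorem 3.2, yet switching among them permits exponential growth. We do not claim that the fixed points in this example are attracting.

## 6. Concluding Remarks

With a fixed preconditioner, deflation by restriction has a backward error bound independent of the number of locked vectors for all pencils with $\kappa(TB)\le\kappa$ if and only if $\kappa<9$. For small tolerances, the number 9 is also the threshold for $\kappa(T(A-\sigma B))$. Below the threshold, the test $r^TPTr\le\tau^2$ with $\tau>0$ both terminates and controls the backward error. Above it, the two-sided projection of Remark 2 restores stability at the cost of one more projection per inner step.

The instability theorem is a worst-case statement. Its starting vectors form an open set near the traps, and we have not estimated how often random starts lead to large growth. It is proved for the Krylov method, including preconditioned steepest descent ($m=1$), and not for LOBPCG.
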